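# Optimal validation of surrogate posteriors for nearly log-concave inverse problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate models make Bayesian inverse problems affordable, but the resulting posterior has to be checked against the expensive model. Jimenez-Beltran, Teckentrup, Vergari and Zygalakis proposed a short delayed-acceptance run for this purpose and proved that accurate surrogates pass it. We determine how short any such check can be if inaccurate surrogates must also fail. Suppose that the true posterior on $\mathbb R^d$ is within a fixed factor $B$ of a log-concave function and can be evaluated up to normalization. We prove that, in the worst case over surrogates, detecting a total variation error $\varepsilon$ takes

$$\Theta\left(\frac1\varepsilon\max\left\{1,\frac{d}{\log(e/\varepsilon)}\right\}\right)$$

evaluations. This holds for all $d$ and $\varepsilon$ when $B\ge2$, and for $\varepsilon\ge e^{-d}$ when $1\le B<2$. The lower bound covers all adaptive randomized procedures. For surrogates in the same class as the true posterior, the upper bound is attained by inflating half of the surrogate samples by $1+1/d$ about their mean. Other surrogates reduce to this case without further evaluations. The analysis rests on a sharp tail inequality for convex functions under log-concave measures, which requires no symmetry.

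## 1 Introduction

In a Bayesian inverse problem governed by a differential equation, each likelihood evaluation requires a numerical solve [24]. The solver is therefore often replaced by a Gaussian process or a neural network; see [22] for a survey. The error this causes in the posterior can be bounded in terms of the error in the forward model [17, 25]. For a trained network the latter error is usually unknown, so the surrogate posterior must be assessed afterwards, with a small budget of calls to the fine model.

Jimenez-Beltran, Teckentrup, Vergari and Zygalakis [16] make this assessment with delayed-acceptance MCMC [10]. They run the chain until the fine model has been evaluated $N_F$ times and report the fraction $\alpha_{\rm val}$ of proposals accepted at the second stage. Their Theorem 1 bounds the expected rejection probability by the error of the surrogate, and their experiments suggest that a small $N_F$ is already informative. The theorem gives no converse and no rule for choosing $N_F$. We ask how small $N_F$ can be, for this or any other diagnostic, if passing is to imply accuracy.

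Other diagnostics use importance weights [27], variational objectives [15] or Stein discrepancies [12]. Diagnostics based on sampled weights can report success prematurely [8]. If the normalized posterior could be evaluated, $O(1/\varepsilon)$ evaluations would detect an error $\varepsilon$, as in distribution testing with probability queries [7]. With an unknown normalizing constant, the difficulty is to exclude mass in places that the surrogate does not visit. Some structure is then necessary, since a narrow spike can be hidden from any finite budget. We assume log-concavity up to a bounded factor. We know of no earlier matching bounds for general surrogates in this setting.

The geometric results closest to our analysis are Borell's lemma [6], the dilation inequalities [11, 18, 20], and Tsuji's functional version for even functions [26]. For a non-symmetric convex set $K$, dilation inequalities concern the enlargement $K+t(K-K)$ [11, Fact 1]. For a simplex its volume grows like $1+d^2t$, whereas that of $(1+t)K$ grows like $1+dt$, so using them directly would cost a factor $d$. Non-symmetric gauges are studied in [4], and dimension-free concentration is now available from [5, 28]. We need an estimate conditional on a rare event, and we derive it from the Prékopa–Leindler inequality without using those results.

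This work makes three contributions.

1. We construct inverse problems with a uniform prior and one Gaussian observation on which every validation procedure needs the number of evaluations stated in the abstract. In particular, a log-concave surrogate of a log-concave posterior can have total variation error $0.99$ and still give $\alpha_{\rm val}=1$ with probability at least $1-(N_F+1)/d$.

2. We give a diagnostic with no tuning parameters whose mean bounds the error from both sides when both posteriors are nearly log-concave. It yields the matching upper bound, including the logarithm.

3. We prove a sharp, dimension-free tail inequality for Lipschitz convex functions under log-concave measures. It contains Grünbaum's inequality and a non-symmetric form of Borell's lemma.

Section 2 defines the problem and states the main theorem. Section 3 proves the lower bound and Section 4 the tail inequality. Section 5 introduces and analyses the diagnostic, and Section 6 discusses the scope of the results.

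## 2 Preliminaries

This section fixes the class of posteriors and the way in which cost is counted. All functions are Borel measurable, and $c,C$ denote positive universal constants.

### 2.1 Bayesian Inverse Problems and Surrogate Posteriors

Let $\theta\in\mathbb R^d$ have prior density $\pi_0$, and let $y=\mathcal G(\theta)+\eta$ with $\eta\sim\mathcal N(0,\Gamma)$. The fine posterior is

$$\pi=f/Z,\qquad f(\theta)=\exp\left(-\tfrac12\|y-\mathcal G(\theta)\|_\Gamma^2\right)\pi_0(\theta),$$

where $Z$ is unknown. A *fine evaluation* returns $f(\theta)$ at a chosen point. The surrogate posterior is a known probability density $q$. These two densities are written $\pi^{y,F}$ and $\pi^{y,S}$ in [16]. We measure the error by $d_{\rm TV}(\pi,q)=\frac12\int|\pi-q|$.

For $B\ge1$, let $\mathcal P_B$ be the set of probability densities $p$ on $\mathbb R^d$ such that

$$p\le h\le Bp\quad\text{for some log-concave function }h.$$

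Thus $\mathcal P_1$ consists of the log-concave densities. A posterior belongs to $\mathcal P_B$ if the prior is log-concave and the data misfit is uniformly within $\frac12\log B$ of a convex function. No smoothness or bound on the condition number is assumed.

Log-concave probability densities are bounded and have finite moments. We also use the following consequence of the Prékopa–Leindler inequality [21].

**Proposition 1.** *Let $\nu$ have a log-concave density on $\mathbb R^n$, and let $0<s<1$. If $A,A',A''$ are measurable and $(1-s)A+sA'\subset A''$, then $\nu(A'')\ge\nu(A)^{1-s}\nu(A')^s$.*

### 2.2 The Validation Problem

A *validator* for $q$ is a randomized procedure that makes at most $N_F$ adaptively chosen fine evaluations and then accepts or rejects. Computations involving only $q$ are free. The validator is *$(\varepsilon,B)$-reliable* if, for every $\pi\in\mathcal P_B$ and every $Z>0$,

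- it accepts with probability at least $2/3$ when $\pi=q$;
- it rejects with probability at least $2/3$ when $d_{\rm TV}(\pi,q)\ge\varepsilon$.

Let $N^*(d,\varepsilon,B)$ be the least budget with which every $q$ has a reliable validator. Define

$$\Psi_d(\varepsilon)=\varepsilon\min\left\{1,\frac{\log(e/\varepsilon)}d\right\},\qquad\Psi_d(0)=0 .$$

This function is increasing on $[0,1]$, and $\Psi_d(\varepsilon/2)\ge\Psi_d(\varepsilon)/2$.

**Theorem 1.** *For all $d\ge1$, $0<\varepsilon<1$ and $B\ge1$,*

$$N^*(d,\varepsilon,B)\le\frac{CB^5}{\Psi_d(\varepsilon)}.$$

*If $B\ge2$ or $\varepsilon\ge e^{-d}$, then also*

$$N^*(d,\varepsilon,B)\ge\frac c{\Psi_d(\varepsilon)}.$$

The lower bound requires acceptance only of a perfect surrogate. The validator in the upper bound does more: it also accepts whenever $d_{\rm TV}(\pi,q)\le cB^{-5}\Psi_d(\varepsilon)$.

## 3 Limits of Posterior Validation

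We construct many fine models that differ from one surrogate on disjoint sets. In this section the prior is uniform on $\mathcal T=[-1,1]^d$, and there is one observation, $y=0$, with noise variance $\sigma^2$. The validator may see $\mathcal G(\theta)$ itself, which determines $f(\theta)$.

### 3.1 Indistinguishable Forward Models

Consider forward maps $\mathcal G_0,\dots,\mathcal G_M:\mathcal T\to\mathbb R$ with a common $\sigma$, and denote their posteriors by $q,\pi_1,\dots,\pi_M$. We call this an *$(M,\varepsilon)$-family* if the sets $U_j=\{\mathcal G_j\ne\mathcal G_0\}$ are pairwise disjoint and $d_{\rm TV}(\pi_j,q)\ge\varepsilon$ for $1\le j\le M$.

**Proposition 2.** *Given an $(M,\varepsilon)$-family, consider a procedure that makes at most $N_F$ evaluations and returns $T\in[0,1]$. Write $\mathbb E_j$ for expectation when the fine model is $\mathcal G_j$. Then $|\mathbb E_jT-\mathbb E_0T|\le N_F/M$ for some $j\ge1$.*

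*Proof.* Run the procedure on $\mathcal G_0$, and let $A_j$ be the event that it queries a point of $U_j$. Disjointness gives $\sum_j\mathbb P(A_j)\le N_F$, so $\mathbb P(A_j)\le N_F/M$ for some $j$. With the same random seed, the runs on $\mathcal G_0$ and $\mathcal G_j$ coincide outside $A_j$. ∎

**Example 1.** Let $\mathcal G_0(\theta)=\max_i|\theta_i|$ and $\mathcal G_j(\theta)=\max_{i\ne j}|\theta_i|$, where an empty maximum is zero. All the posteriors are log-concave. On $U_j$, the number $|\theta_j|$ is the unique maximum, so these sets are disjoint. Under $\pi_j$ the coordinate $\theta_j$ is uniform, while under $q$ it tends to zero in probability as $\sigma\to0$. For any $\varepsilon<1$ and small enough $\sigma$, this is therefore a $(d,\varepsilon)$-family.

The delayed-acceptance run of [16] uses $N_F+1$ evaluations, counting its initial state, and returns $\alpha_{\rm val}=1$ when $\pi=q$. Apply Proposition 2 to $T=\mathbf 1\{\alpha_{\rm val}=1\}$. For any proposal distribution, there is a $j$ for which $\alpha_{\rm val}=1$ with probability at least $1-(N_F+1)/d$. This happens although the surrogate is confident about a parameter on which the data carry no information.

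**Example 2.** Partition $\mathcal T$ into $M\ge2$ sets $U_j$ of equal volume. Let $\mathcal G_0=0$ and $\mathcal G_j=\sigma\sqrt{2\log2}\,\mathbf 1_{U_j}$. Then $\pi_j\in\mathcal P_2$ and

$$d_{\rm TV}(\pi_j,q)=\frac1M-\frac1{2M-1}\ge\frac1{3M}.$$

For $\varepsilon\le1/6$ this gives an $(\lfloor1/(3\varepsilon)\rfloor,\varepsilon)$-family.

### 3.2 Joint Dependence on Dimension and Accuracy

The examples give the lower bounds $d$ and $1/\varepsilon$ separately. We now show that the two costs multiply, up to a logarithm. The construction uses random caps in the manner of Nazarov [19]. Regions that violate exactly one random constraint appear in the convexity-testing bounds of [9], and products of perturbed bodies appear in [13].

**Theorem 2.** *For all $d\ge1$ and $0<\varepsilon<1$ there is an $(M,\varepsilon)$-family with $M\ge c/\Psi_d(\varepsilon)$ and all posteriors in $\mathcal P_2$. If $\varepsilon\ge e^{-d}$, the forward maps can be chosen nonnegative, convex and Lipschitz, so that all posteriors are log-concave.*

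*Proof.* If $\varepsilon\ge10^{-4}$, then $1/\Psi_d(\varepsilon)\le10^4d$ and Example 1 suffices. If $\varepsilon<\min\{10^{-4},e^{-d}\}$, then $\Psi_d(\varepsilon)=\varepsilon$ and Example 2 suffices. In the remaining case, $e^{-d}\le\varepsilon<10^{-4}$, set

$$k=\lceil\log(1/\varepsilon)\rceil,\qquad m=\lfloor1/(400\varepsilon)\rfloor .$$

Then $10\le k\le d$ and $25\le m\le e^{k-1}$.

We first estimate the volume of one cap. Let $\xi$ be the first coordinate of a uniform point on the unit sphere in $\mathbb R^k$. Its density is proportional to $(1-r^2)^{(k-3)/2}$. For $0<s<1$, the substitution $r^2=s^2+(1-s^2)x^2$ has $dr\le(1-s^2)\,dx$, and hence

$$\mathbb P(\xi>s)\le\tfrac12(1-s^2)^{(k-1)/2}.$$

For $1-s^2=e^{-2}$ the right-hand side is at most $1/(2m)$. Choose $t>0$ with $\mathbb P(\xi>t)=1/m$. The relative volume $p$ of the cap $\{x_1>t\}$ in the unit ball then satisfies

$$p=\frac{\mathbb E[(1-\xi^2)\mathbf 1_{\xi>t}]}{\mathbb E[1-\xi^2]}\ge\frac1{2e^2m}.$$

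Next, draw independent uniform unit vectors $v_1,\dots,v_m$. Let $p_j\le p$ be the relative volume of the part of the ball on which $\langle v_i,x\rangle>t$ holds for $i=j$ and for no other $i$. A fixed point of the ball lies in each cap with probability at most $1/m$, so

$$\mathbb Ep_j\ge p(1-1/m)^{m-1}\ge p/e.$$

Fix a realization with $\sum_jp_j\ge mp/e$, and put $J=\{j:p_j\ge p/(2e)\}$. Since $\sum_jp_j\le|J|p+mp/(2e)$, we obtain

$$|J|\ge\frac m{2e},\qquad p_j\ge\frac1{4e^3m}>4\varepsilon\quad(j\in J).\tag{1}$$

Define

$$F(x)=\max\left\{|x|,\frac{\langle v_1,x\rangle}t,\dots,\frac{\langle v_m,x\rangle}t\right\},$$

and let $F_j$ be the same maximum without the term in $v_j$. Since $\{F\le1\}$ lies in the unit ball,

$$\operatorname{vol}\{F_j\le1\}\ge(1+p_j)\operatorname{vol}\{F\le1\}.\tag{2}$$

Split the first $nk$ coordinates of $\theta$ into $n=\lfloor d/k\rfloor$ blocks $\theta^1,\dots,\theta^n\in\mathbb R^k$. Let $\mathcal G_0(\theta)=\max_lF(\theta^l)$. For $l\le n$ and $j\in J$, obtain $\mathcal G_{l,j}$ by replacing $F$ with $F_j$ in block $l$. These maps are nonnegative, convex and Lipschitz. On $U_{l,j}=\{\mathcal G_{l,j}\ne\mathcal G_0\}$ the omitted term is strictly larger than all other terms, so these sets are disjoint.

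Regard each of these maps $\mathcal G$ as a function on $\mathbb R^{nk}$. By positive homogeneity and monotone convergence,

$$\lim_{\sigma\to0}\sigma^{-nk}\int_{[-1,1]^{nk}}e^{-\mathcal G^2/(2\sigma^2)}=\int_{\mathbb R^{nk}}e^{-\mathcal G^2/2}=c_{nk}\operatorname{vol}\{\mathcal G\le1\},$$

where $c_{nk}$ depends only on $nk$. By (1) and (2), for small $\sigma$ the normalizing constants satisfy $Z_{l,j}\ge(1+4\varepsilon)Z_0$ for all $(l,j)$.

At most one index has $q(U_{l,j})>1/2$, and we discard it. For the others,

$$d_{\rm TV}(\pi_{l,j},q)\ge q(U_{l,j}^c)\left(1-\frac{Z_0}{Z_{l,j}}\right)\ge\frac{2\varepsilon}{1+4\varepsilon}\ge\varepsilon .$$

The number of remaining indices is at least $nm/(2e)-1\ge cd/(\varepsilon\log(e/\varepsilon))$. Since $\log(e/\varepsilon)\le2d$, this is at least a universal constant times $1/\Psi_d(\varepsilon)$. ∎

## 4 A Tail Inequality for Convex Functions

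For the upper bound we must show that mass missed by the surrogate cannot all lie far away from it. This section provides the tool. The proof interpolates between two measures after matching both to the same collection of slopes. This device goes back to Alesker, Dar and Milman [1] and underlies the generalized geodesics of [2]. Here the slopes are those of the convex function being estimated.

**Theorem 3.** *Let $\nu$ be a finite measure on $\mathbb R^n$ with a log-concave density. Let $u:\mathbb R^n\to\mathbb R$ be convex and Lipschitz, and put $E=\{u>0\}$. Let $D$ be a Borel set, and suppose that $\nu(E),\nu(D)>0$. With $z_D=\nu(D)^{-1}\int_Dx\,d\nu$,*

$$\log\frac{\nu(D)}{\nu(E)}\int_Eu\,d\nu\le\int_E\langle\nabla u(x),x-z_D\rangle\,d\nu(x).\tag{3}$$

*Proof.* Suppose first that $u=\max_i\ell_i$ for finitely many affine functions with distinct slopes. Let $E_i$ be the part of $E$ on which $\ell_i$ is the unique maximum, and put $\omega_i=\nu(E_i)/\nu(E)$. From now on, indices range only over those $i$ with $\omega_i>0$.

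We partition $D$ with the same weights, by the argument of [3]. Let $Y$ have law $\nu$ conditioned on $D$, and define

$$\mathcal J(b)=\mathbb E\max_i(\ell_i(Y)-b_i)+\sum_i\omega_ib_i .$$

Adding a common constant to all $b_i$ does not change $\mathcal J$. When $\min_ib_i=0$, we have $\mathcal J(b)\ge\mathbb E\min_i\ell_i(Y)+\sum_i\omega_ib_i$. Hence $\mathcal J$ has a minimizer $b$.

Let $D_i$ be the part of $D$ on which $\ell_i-b_i$ is the unique maximum. Ties have measure zero, so $\mathcal J$ is differentiable, and $\nabla\mathcal J(b)=0$ gives $\nu(D_i)=\omega_i\nu(D)$. A maximum dominates a weighted average, so

$$\sum_i\omega_i\,\mathbb E[\ell_i(Y)\mid Y\in D_i]=\mathcal J(b)\ge\sum_i\omega_i\ell_i(z_D).\tag{4}$$

Fix $0<s<1$ and put $V_s=\nu(E)^{1-s}\nu(D)^s$. The sets

$$P_i=\{x:\ell_i(x)-sb_i>\ell_j(x)-sb_j\text{ for all }j\ne i\}$$

are pairwise disjoint, and $(1-s)E_i+sD_i\subset P_i$.

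For $0<r<1$, let $A_i(r)$ be the largest $t$ such that $\nu(E_i\cap\{\ell_i\ge t\})\ge r\nu(E_i)$. Define $A_i'(r)$ in the same way with $D_i$. These quantile functions are nonincreasing, and their integrals are the means of $\ell_i$ on $E_i$ and on $D_i$. Put $A_i^s=(1-s)A_i+sA_i'$. Proposition 1 gives

$$\nu\big(P_i\cap\{\ell_i\ge A_i^s(r)\}\big)\ge r\omega_iV_s .$$

Taking the supremum over those $r$ for which $A_i^s(r)>t$, we get

$$\nu(P_i\cap\{\ell_i>t\})\ge\omega_iV_s\,\big|\{r:A_i^s(r)>t\}\big| .$$

Integrate over $t>0$, sum over $i$, and use $u_+\ge(\ell_i)_+$. This yields

$$\int_Eu\,d\nu\ge V_s\sum_i\omega_i\int_0^1A_i^s(r)\,dr.\tag{5}$$

Let $U$ and $W$ be the means of $u$ and of $\langle\nabla u(x),x-z_D\rangle$ under $\nu$ conditioned on $E$. For $x\in E_i$ we have $\ell_i(z_D)=u(x)-\langle\nabla u(x),x-z_D\rangle$, so $\sum_i\omega_i\ell_i(z_D)=U-W$. By (4) and (5),

$$\nu(E)U\ge V_s\big((1-s)U+s(U-W)\big),$$

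that is,

$$\left(\frac{\nu(E)}{\nu(D)}\right)^sU\ge U-sW .$$

The two sides agree at $s=0$. Comparing their right derivatives there proves (3).

For general $u$, let $u_k$ be the maximum of supporting affine functions at the first $k$ points of a dense sequence. The $u_k$ are uniformly Lipschitz and increase to $u$. Also $\{u_k>0\}\uparrow E$, and $\nabla u_k\to\nabla u$ almost everywhere [23, Theorem 24.5]. Since $\nu$ has a finite first moment, (3) passes to the limit by dominated convergence. ∎

Two special cases explain the inequality. Let $\nu$ be a centred probability measure and take $D=\mathbb R^n$. For nonzero linear $u$, (3) says that $\nu\{u>0\}\ge1/e$, which is the log-concave form of Grünbaum's inequality [14]. Now let $F$ be the gauge of a convex set with the origin in its interior, and suppose that $p=\nu\{F>1\}\in(0,1/e)$. Taking $u=F-1$ gives

$$\mathbb E_\nu[F-1\mid F>1]\le\frac1{\log(1/p)-1}.\tag{6}$$

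Equality holds for the centred standard exponential distribution and each half-line $(-\infty,t]$ with $t>0$. The logarithm in (6) is the source of the logarithm in $\Psi_d$.

## 5 Validation by Inflated Sampling

If $q$ is $\pi$ conditioned on a convex set, then $f/q$ is constant on the support of $q$, however small that set is. A reliable diagnostic must therefore look beyond the surrogate's own samples. This section describes such a diagnostic, bounds its mean from both sides, and derives the required budget.

### 5.1 The Diagnostic

Let $q\in\mathcal P_B$ have mean $\bar\theta$. Inflating a sample from $q$ by $1+1/d$ about $\bar\theta$ gives the density

$$q^+(\theta)=(1+1/d)^{-d}q(\theta^*),\qquad\theta^*=\bar\theta+\frac{\theta-\bar\theta}{1+1/d}.$$

Put $w=q+q^+$. For two points at which $w>0$, write $a=f(\theta)/w(\theta)$ and $b=q(\theta)/w(\theta)$, and define $a',b'$ likewise at $\theta'$. Set

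$$S(\theta,\theta')=\frac{|ab'-a'b|}{a+a'},\tag{7}$$

with $S=\max\{b,b'\}$ if $a=a'=0$. Then $0\le S\le1$. Computing $S$ requires the normalizing constant of neither posterior.

> **Algorithm 1: Posterior Validation via Inflated Sampling**
>
> **Input:** surrogate $q$ with mean $\bar\theta$, unnormalized fine density $f$, number of pairs $n$.
>
> **Output:** discrepancy $\hat\rho$, at a cost of $N_F=2n$.
>
> 1. Draw $\theta_1,\theta_1',\dots,\theta_n,\theta_n'$ independently from $q$.
> 2. Independently with probability $1/2$, replace each point $\theta$ by $\bar\theta+(1+1/d)(\theta-\bar\theta)$.
> 3. Evaluate $f$ at the resulting points and return $\hat\rho=\frac1n\sum_iS(\theta_i,\theta_i')$.

The evaluation points are independent with density $w/2$, and all fine evaluations can run in parallel.

### 5.2 Two-Sided Error Bounds

**Theorem 4.** *Let $\pi,q\in\mathcal P_B$, and put $\varepsilon=d_{\rm TV}(\pi,q)$ and $\rho=\mathbb E\hat\rho$. Then*

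$$10^{-5}B^{-5}\,\Psi_d(\varepsilon)\le\rho\le2\varepsilon .$$

*Proof.* By scale invariance we may take $f=\pi$. The identity

$$ab'-a'b=a(b'-a')+a'(a-b)$$

gives $S\le|a-b|+|a'-b'|$, and this bound also holds when $a=a'=0$. Each term has mean at most $\varepsilon$, which proves the upper bound. For the lower bound assume $\varepsilon>0$.

*Step 1: reduction to a truncated distance.* Define

$$R_\lambda=\int\min\{|\lambda\pi-q|,w\},\qquad R=\inf_{\lambda>0}R_\lambda\le2 .$$

Fix $\theta'$ with $b'>0$. If $a'>0$, put $\lambda=b'/a'$. Since $b,b'\le1$,

$$S=\frac{b'|\lambda a-b|}{b'+\lambda a}\ge\frac{b'|\lambda a-b|}{2+|\lambda a-b|}\ge\frac{b'}3\min\{|\lambda a-b|,1\}.$$

Thus $\mathbb E[S\mid\theta']\ge b'R/6$. If $a'=0$, then $S\ge b'$ and the same bound holds. As $\mathbb Eb'=1/2$, we get $\rho\ge R/12$. It therefore suffices to prove, for each $\lambda>0$, that

$$R_\lambda\ge\frac{\Psi_d(\varepsilon)}{7680B^5}.\tag{8}$$

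*Step 2: isolating the missed mass.* Put $g=\lambda\pi$. Choose log-concave functions $\tilde g$ and $H$ with

$$g\le\tilde g\le Bg,\qquad Bq\le H\le B^2q .$$

Since $\int|\pi-g|=|1-\lambda|\le\int|g-q|$, the triangle inequality gives $\varepsilon\le\int|g-q|$. Pointwise,

$$|g-q|\le\min\{|g-q|,H\}+(\tilde g-H)_+ ,$$

so $\varepsilon\le B^2R_\lambda+\int(\tilde g-H)_+$. If $R_\lambda\ge\varepsilon/(2B^2)$, then (8) holds. Otherwise, using also $(q-g)_+\le\min\{|g-q|,w\}$, we have

$$\int(\tilde g-H)_+>\frac\varepsilon2,\qquad\int\min\{g,q\}\ge1-R_\lambda\ge\frac12.\tag{9}$$

*Step 3: passage to convex sets.* On $\mathbb R^{d+1}$, let $d\mu=e^{-t}\,d\theta\,dt$. For $\varphi\ge0$, write

$$[\varphi]=\{(\theta,t):e^{-t}\le\varphi(\theta)\}.$$

Then $\mu[\varphi]=\int\varphi$ and $\mu([\varphi]\setminus[\psi])=\int(\varphi-\psi)_+$. Set

$$Q=[q],\qquad K=[H],\qquad L=[\tilde g],\qquad D=[\min\{g,q\}].$$

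The sets $K$ and $L$ are convex and have finite measure. Moreover $D\subset Q\subset K$ and $D\subset L$.

The probability measure $\mu|_Q$ is dominated by the finite log-concave measure $\mu|_K$, so it has a barycentre. This is

$$z=(\bar\theta,t_0),\qquad t_0=1-\int q\log q .$$

It lies in the interior of $K$, because $\mu|_Q$ is absolutely continuous. Define

$$u(x)=\inf\{r>0:x-z\in r(K-z)\}-1,\qquad K_s=\{u\le s\}\quad(s\ge0).$$

The function $u$ is convex and Lipschitz, and $K_s$ is the closure of $z+(1+s)(K-z)$.

Boundaries of convex sets are null, so $r\mapsto\mu((L\cap K_r)\setminus K_0)$ is continuous. It starts at zero and, by (9), its limit exceeds $\varepsilon/2$. Choose $r$ at which it equals $\gamma:=\varepsilon/16$, and let $\nu$ be the restriction of $\mu$ to $L\cap K_r$. Then $\nu$ is finite, has a log-concave density, and satisfies

$$\nu\{u>0\}=\gamma,\qquad\nu(D)=\mu(D)\ge\tfrac12 .$$

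*Step 4: some missed mass lies in a thin shell.* Let $u$ be differentiable at $x$, and put $v=\nabla u(x)$. Convexity and homogeneity of $u+1$ about $z$ give

$$\langle v,x-z\rangle=u(x)+1,\qquad\langle v,x'-z\rangle\le1\quad(x'\in K).$$

The function $x'\mapsto1-\langle v,x'-z\rangle$ is thus nonnegative on $Q$, and its $\mu$-integral over $Q$ is one. Its mean over $D$ is consequently at most two. It follows that

$$\langle v,x-z_D\rangle=u(x)+1-\langle v,z_D-z\rangle\le u(x)+2 .$$

Put $\beta=\log(e/\varepsilon)$. We have $\log(\nu(D)/\gamma)\ge\log(8/\varepsilon)\ge1+\beta$, so Theorem 3 gives

$$\int u_+\,d\nu\le\frac{2\gamma}\beta .$$

By Markov's inequality, $\nu(K_{4/\beta})\ge\nu(K_0)+\gamma/2$.

Let $\tau=\min\{1,\beta/(4d)\}$. Convexity of $u$ gives $(1-\tau)K_0+\tau K_{4/\beta}\subset K_{1/d}$. Apply Proposition 1, or just this inclusion if $\tau=1$. Since $(1+x)^\tau\ge1+\tau x/2$ for $0\le x\le1$,

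$$\nu(K_{1/d})\ge\nu(K_0)\left(1+\frac\gamma{2\nu(K_0)}\right)^\tau\ge\nu(K_0)+\frac{\tau\gamma}4 .$$

Up to a null set, $K_{1/d}=[H^+]$, where

$$H^+(\theta)=H(\theta^*)^{1+1/d}\,e^{t_0/d}.$$

As $\tau\varepsilon\ge\Psi_d(\varepsilon)/4$, we have shown that

$$\int\big(\min\{\tilde g,H^+\}-H\big)_+\ge\frac{\Psi_d(\varepsilon)}{256}.\tag{10}$$

*Step 5: the inflated samples cover the shell.* Let $H_\infty=\sup H$. For every $\theta_0$, log-concavity gives $\sqrt{H(\theta_0)H(\theta)}\le H((\theta_0+\theta)/2)$. Integrating in $\theta$ and taking the supremum over $\theta_0$ yields

$$\int\sqrt{H_\infty H}\le2^d\int H\le2^dB^2 .$$

By Jensen's inequality and $q\le H/B$,

$$\log H_\infty+t_0-1=\int q\log\frac{H_\infty}q\le2\log\int\sqrt{H_\infty q}\le\log(4^dB^3).$$

Hence $(H_\infty e^{t_0})^{1/d}\le4eB^3$. Also $H(\theta^*)\le B^2q(\theta^*)\le eB^2q^+(\theta)$. Together these give $H^+\le4e^2B^5q^+\le30B^5w$.

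Finally, $\tilde g-H\le B(g-q)$. The integrand in (10) is therefore at most

$$\min\{B|g-q|,30B^5w\}\le30B^5\min\{|g-q|,w\}.$$

This proves (8). Since $12\cdot7680<10^5$, the theorem follows. ∎

The bound $\rho\le2\varepsilon$ transfers any total variation or Hellinger estimate for the surrogate, such as those of [17, 25], to the diagnostic. It plays the role of Theorem 1 of [16].

The lower bound has the best possible order in the range covered by Theorem 2. Indeed, take any $[0,1]$-valued statistic that uses two fine evaluations and vanishes when $\pi=q$. By Proposition 2, its mean is at most $C\Psi_d(\varepsilon)$ on some problem with error at least $\varepsilon$.

### 5.3 Number of Fine Evaluations

Theorem 4 gives the following finite-sample guarantee.

**Proposition 3.** *Let $0<\varepsilon,\delta<1$ and $\kappa=10^{-5}B^{-5}\Psi_d(\varepsilon)$. For every probability density $q$ there is a nonadaptive validator, using at most $2\lceil24\kappa^{-1}\log(1/\delta)\rceil$ fine evaluations, with the following property. For every $\pi\in\mathcal P_B$, with probability at least $1-\delta$, it accepts if $d_{\rm TV}(\pi,q)\le\kappa/32$ and rejects if $d_{\rm TV}(\pi,q)\ge\varepsilon$.*

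*Proof.* Suppose first that $q\in\mathcal P_B$. Run Algorithm 1 with $n=\lceil12\kappa^{-1}\log(1/\delta)\rceil$, and accept if $\hat\rho\le\kappa/2$. We apply the multiplicative Chernoff bounds for independent variables in $[0,1]$. If the error is at least $\varepsilon$, then $\rho\ge\kappa$, and acceptance has probability at most $e^{-n\kappa/8}\le\delta$. If the error is at most $\kappa/8$, then $\rho\le\kappa/4$, and rejection has probability at most $e^{-n\kappa/12}\le\delta$.

For general $q$, put $\kappa'=10^{-5}B^{-5}\Psi_d(\varepsilon/2)\ge\kappa/2$. If no $p\in\mathcal P_B$ satisfies $d_{\rm TV}(p,q)\le\kappa'/16$, reject. Otherwise choose such a $p$, and apply the preceding test to $p$ at accuracy $\varepsilon/2$. The choice of $p$ uses no fine evaluations.

If $d_{\rm TV}(\pi,q)\le\kappa/32$, then such a $p$ exists and $d_{\rm TV}(\pi,p)\le\kappa'/8$. If $d_{\rm TV}(\pi,q)\ge\varepsilon$ and such a $p$ exists, then $d_{\rm TV}(\pi,p)\ge\varepsilon/2$. In both cases the first part applies. ∎

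*Proof of Theorem 1.* The upper bound is Proposition 3 with $\delta=1/3$. For the lower bound, take the family of Theorem 2. Under either hypothesis its posteriors belong to $\mathcal P_B$. Proposition 2, with $T$ the indicator of acceptance, shows that a reliable validator has $N_F/M\ge1/3$. ∎

## 6 Discussion and Conclusion

We have determined how far the short validation run of [16] can be improved for nearly log-concave posteriors. At any fixed accuracy, a worst-case guarantee needs a number of fine evaluations proportional to the parameter dimension, and that number suffices. At accuracy $\varepsilon\ge e^{-d}$, the order is $d/(\varepsilon\log(e/\varepsilon))$. Adaptive choice of the evaluation points does not improve this order.

The dependence on dimension is caused by the unknown normalizing constant. If $Z$ were known, the identity $d_{\rm TV}(\pi,q)=\mathbb E_q(1-\pi/q)_+$ would give a validator with $O(1/\varepsilon)$ evaluations.

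The results have several limits. They concern the worst case, and a particular surrogate may be cheaper to validate. The forward maps in the lower bound are not smooth and are not derived from a specific differential equation. We count only fine evaluations, so exact surrogate samples and the surrogate mean are treated as free. For $q\notin\mathcal P_B$, we give no efficient way to find the nearby density used in Proposition 3. The numerical constants and the power $B^5$ have not been optimized. Finally, for exactly log-concave posteriors and $\varepsilon<e^{-d}$, we prove the upper bound $O(1/\varepsilon)$ but do not claim that it is sharp.
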